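# Sparsity of Variational Information Bottleneck Pruning using a Single Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational information bottleneck can prune a neural network by attaching a Gaussian gate to each neuron and penalizing its signal-to-noise ratio. The main guarantee for this method, due to Dai, Zhu and Wipf, concerns a quadratic bound on the data term with curvature matrix $A^\top A$. At any local minimum, the gate means and the ratios have the same number of nonzero entries, and this number is at most $\operatorname{rank}[A]+1$. The existing proof combines a partial minimization, two results from sparse estimation, and an asymptotic analysis of vanishing variances. We replace all of these with one observation: if the mean and the variance of a gate are multiplied by a common factor, then so is its ratio. The resulting proof takes a few lines, needs only the strict concavity of the logarithm, and gives the sharp bound $\operatorname{rank}[A]$.

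## 1. Introduction

Pruning objectives are usually non-convex, so a useful sparsity guarantee has to cover every local minimum. Dai et al. (2018, Proposition 3) give such a guarantee for their VIBNet model. Each neuron is multiplied by a Gaussian gate with mean $\mu_k$ and variance $\sigma_k^2$, and is penalized in proportion to $\log(1+\alpha_k)$, where $\alpha_k=\mu_k^2/\sigma_k^2$. Once the data term is replaced by a quadratic bound, every local minimum satisfies

$$\|\mu^*\|_0=\|\alpha^*\|_0\le \operatorname{rank}[A]+1. \tag{1}$$

This is the result that shows pruning must occur, and it is our subject. The other two propositions of that paper interpret the condition $\alpha_k=0$, and we neither use nor revisit them.

Bounds like (1) normally follow from concavity. The obstacle here is that, for fixed $\sigma_k$, the penalty is strictly *convex* in $\mu_k$ on the interval $|\mu_k|<\sigma_k$. The original proof recovers concavity by minimizing over the variances, and must later return to them to determine the ratios. We instead let each variance move in proportion to its mean. This has three benefits:

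1. Concavity is visible in the original objective, so there is no subproblem to solve and no outside theorem to invoke.

2. The equality and the inequality in (1) come from the same step. Zero variances and zero columns of $A$ need no separate cases in that step.

3. The columns of $A$ belonging to surviving neurons are shown to be linearly independent, which removes the $+1$.

## 2. Related Sparse Estimation Work

The only proof of (1) that we know of is the original one (Dai et al., 2018, Appendix E). After evaluating a Gaussian expectation, it proceeds in four stages:

- (i) Auxiliary variables are introduced and $\sigma$ is optimized away, leaving an implicit penalty on $\mu$.
- (ii) Concavity of this penalty in $|\mu_k|$ is imported from Wipf et al. (2011).
- (iii) The problem is converted to a linearly constrained one, to which a theorem of Rao et al. (2003) applies.
- (iv) A matrix formula for the conditionally optimal $\mu$ is used to compare the rates at which $\mu_k$ and $\sigma_k$ vanish.

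The principle behind stage (iii) is classical, and we use it too: a dependence among active columns gives a direction along which a strictly concave penalty cannot be locally minimal. The closest form to ours is in Zhang & Xin (2014, Theorems 2.4 and 2.5), who obtain independent columns for the transformed $\ell_1$ penalty. See also Chen et al. (2010) for $\ell_p$ penalties, and Wipf & Rao (2004) for a related concavity argument in the prior variances of sparse Bayesian learning. Such an argument could replace stage (iii), but it would leave stage (i), a strict version of (ii), and stage (iv). Our contribution is the choice of perturbation that makes those stages unnecessary.

The penalty $\log(1+\mu_k^2/\sigma_k^2)$ also arises in variational relevance determination (Titsias & Lázaro-Gredilla, 2014; Kharitonov et al., 2018). Treating the ratio, or its reciprocal, as a parameter is standard in variational dropout (Kingma et al., 2015). LeJeune et al. (2021) analyze adaptive dropout through effective penalties obtained, as in stage (i), by partial minimization.

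## 3. Model Formulation

Number the neurons of all layers by $k=1,\dots,n$, and let $\gamma_k>0$ be the penalty weight of neuron $k$.¹ The gates are $z=\mu+\sigma\odot\epsilon$, where $\epsilon\sim\mathcal N(0,I)$ and $\odot$ is the entrywise product. For arbitrary $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^n$ and $c\in\mathbb R$, the objective to which (1) refers is

$$\bar{\mathcal L}\;\triangleq\;\mathbb E\left[\|Az\|_2^2+b^\top z+c\right]+\sum_k\gamma_k\log(1+\alpha_k). \tag{2}$$

Write $A_{\cdot k}$ for the $k$-th column of $A$, and let $a_k\triangleq\|A_{\cdot k}\|_2^2$. Since $\mathbb E[z]=\mu$ and $\mathbb E[zz^\top]=\mu\mu^\top+\operatorname{diag}[\sigma^2]$, we have

$$\bar{\mathcal L}\;=\;\|A\mu\|_2^2+\Big(b^\top\mu+\sum_k a_k\sigma_k^2+c\Big)+\sum_k\gamma_k\log(1+\alpha_k). \tag{3}$$

A pruned neuron may have $\mu_k=\sigma_k=0$, and part of the content of (1) is that its ratio must then be zero. To avoid assuming this, we clear the denominator and work on the set

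$$\Theta\;\triangleq\;\left\{(\mu,\sigma,\alpha)\in\mathbb R^{3n}\;:\;\sigma_k\ge0,\ \ \alpha_k\ge0,\ \ \mu_k^2=\alpha_k\sigma_k^2\ \text{ for all }k\right\}. \tag{4}$$

Here $\alpha_k$ is the usual ratio if $\sigma_k>0$, and is any nonnegative number if $\mu_k=\sigma_k=0$. Points with $\sigma_k=0\ne\mu_k$ have infinite cost, so they cannot be minima.

Working on $\Theta$ loses no local minimum, whatever convention or limit is used to evaluate $0/0$. Indeed, under any such rule a local minimum $\theta^*$ costs no more than every point with $(\mu,\sigma)$ nearby and all variances positive. Any $\theta\in\Theta$ near $\theta^*$ becomes such a point if we reset each zero $\sigma_k$ to a small $\delta>0$ and the corresponding $\alpha_k$ to $0$. Hence $\bar{\mathcal L}(\theta^*)\le\bar{\mathcal L}(\theta)+\delta^2\sum_ka_k$, and we may let $\delta\to0$.

¹ Positivity is implicit in the original proof, which divides by these weights. Without it (1) is false: if $A$, $b$ and $\gamma$ all vanish, every point is a minimum.

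## 4. Sparsity via Joint Rescaling

Both sides of the constraint $\mu_k^2=\alpha_k\sigma_k^2$ have degree two in the triple $(\mu_k,\sigma_k^2,\alpha_k)$. Each neuron's triple can therefore be multiplied by its own positive factor without leaving $\Theta$. The middle term of (3) is affine in these factors, and the last term is strictly concave in those with $\alpha_k>0$. At a local minimum it must then be impossible to vary those factors while holding $A\mu$ fixed. This gives the main result.

**Proposition 1** *Let $(\mu^*,\sigma^*,\alpha^*)$ be a local minimum of $\bar{\mathcal L}$ on $\Theta$. Then $\mu^*$ and $\alpha^*$ have the same support, and the columns of $A$ indexed by this support are linearly independent. In particular,*

$$\|\mu^*\|_0=\|\alpha^*\|_0\le\operatorname{rank}[A]. \tag{5}$$

The complete proof is in Appendix A, and (1) follows at once. Note that $b$ need not lie in the row space of $A$. The extra $1$ in (1) came from holding $b^\top\mu$ fixed along with $A\mu$, which is unnecessary because an affine term does not affect strict concavity.

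## 5. Analysis of Vanishing Variances

During training the variances are positive, and a pruned state is reached only in the limit. One may therefore ask whether the ratios actually computed converge to $\alpha^*$. This is not needed for (5), but it follows from Proposition 1 without any estimate of rates.

**Proposition 2** *Let $\theta^*=(\mu^*,\sigma^*,\alpha^*)$ be a local minimum of $\bar{\mathcal L}$ on $\Theta$. If a sequence $\theta^{(\ell)}\in\Theta$ satisfies $(\mu^{(\ell)},\sigma^{(\ell)})\to(\mu^*,\sigma^*)$ and $\bar{\mathcal L}(\theta^{(\ell)})\to\bar{\mathcal L}(\theta^*)$, then $\alpha^{(\ell)}\to\alpha^*$.*

Along such a sequence, thresholding the ratios at any fixed positive level eventually retains at most $\operatorname{rank}[A]$ neurons.

## 6. Examples and Discussion

### 6.1 Sharpness Example

Given $r\le n$, take $A=[\,I_r\ \ 0\,]$, $c=0$ and all $\gamma_k=1$. Let $b_k=-4$ for $k\le r$ and $b_k=0$ otherwise. Then (3) separates over neurons, and those with $k>r$ are minimized at zero. Each of the first $r$ contributes

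$$\mu_k^2-4\mu_k+\sigma_k^2+\log(1+\alpha_k).$$

This function is continuous and coercive on the closed constraint set, so it attains a minimum. It is nonnegative when $\mu_k=0$, but equals $\log2-2<0$ at $\mu_k=\sigma_k=\alpha_k=1$. There is thus a global minimum with exactly $r=\operatorname{rank}[A]$ nonzero means, and (5) cannot be improved.

### 6.2 Discussion

The proof of Proposition 1 uses little of the model. It remains valid if $\|A\mu\|_2^2$ in (3) is replaced by any real function of $A\mu$, and each $\gamma_k\log(1+\alpha_k)$ by any strictly concave real function on $[0,\infty)$. It does use the affine dependence of the data term on the variances. Like the original result, it therefore concerns the quadratic bound and makes no claim about the full network loss.

## Appendix A. Proof of Proposition 1

Let $S\triangleq\{k:\alpha_k^*>0\}$. We claim that the vectors $\mu_k^*A_{\cdot k}$, $k\in S$, are linearly independent.

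If not, there is a nonzero $t\in\mathbb R^n$, supported in $S$, with $\sum_kt_k\mu_k^*A_{\cdot k}=0$. For $|s|<1/\|t\|_\infty$, define $\theta(s)$ by

$$\big(\mu_k,\ \sigma_k^2,\ \alpha_k\big)\;=\;(1+st_k)\,\big(\mu_k^*,\ (\sigma_k^*)^2,\ \alpha_k^*\big),\qquad k=1,\dots,n. \tag{6}$$

This is a continuous curve in $\Theta$ that passes through the local minimum at $s=0$. Along it $A\mu$ is constant, and the middle term of (3) is affine in $s$. Hence, for some constants $C_0$ and $C_1$,

$$\bar{\mathcal L}(\theta(s))\;=\;C_0+C_1s+\sum_k\gamma_k\log\left(1+\alpha_k^*+s\,t_k\alpha_k^*\right). \tag{7}$$

Some $t_k\alpha_k^*$ is nonzero, so (7) is strictly concave in $s$ and cannot have a local minimum at $s=0$. This contradiction proves the claim.

By the claim, $\mu_k^*\neq0$ for every $k\in S$, and the columns $A_{\cdot k}$, $k\in S$, are linearly independent. For $k\notin S$ we have $(\mu_k^*)^2=\alpha_k^*(\sigma_k^*)^2=0$. Thus $\mu^*$ and $\alpha^*$ both have support $S$, and $|S|\le\operatorname{rank}[A]$. $\square$

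## Appendix B. Proof of Proposition 2

Let $Z\triangleq\{k:\sigma_k^*=0\}$. For $k\notin Z$, continuity of the ratio gives $\alpha_k^{(\ell)}\to\alpha_k^*$. For $k\in Z$, the constraint gives $\mu_k^*=0$, so $\alpha_k^*=0$ by Proposition 1. The total cost converges to its value at $\theta^*$, as does every term of (3) other than the penalties indexed by $Z$. Subtracting, we obtain

$$\sum_{k\in Z}\gamma_k\log\big(1+\alpha_k^{(\ell)}\big)\;\to\;0. \tag{8}$$

The summands are nonnegative, so $\alpha_k^{(\ell)}\to0$ for each $k\in Z$. $\square$
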